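# Random Projections Are a Universal Hash Code for Rotation-Invariant Purposes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hash codes are often computed before the dissimilarity is chosen. We determine the memory cost of doing so for rotation-invariant purposes. Let the features form $G$ groups. Suppose that some $T$-bit code, of any design, answers a yes/no question about a sample with constant error probability, however the question is rotated within the groups. We prove that the group norms and $O(T+\log G)$ real-valued Gaussian projections per group answer the same question. The constant is absolute, and no continuity, margin or bound on the dimension is assumed. At resolution $\varepsilon$, and for $T\ge\log G$, this gives a single code of $O(GT\log(1/\varepsilon))$ bits for all such questions. That length is optimal when $T$ exceeds a constant and each group has dimension at least $T$. The results concern code length, and the decoders need not be efficient.

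## I. Introduction

Large collections of vectors are often compressed long before anyone knows how they will be searched. Locality sensitive hashing (LSH) [2] gives short codes, but each scheme is built for one dissimilarity. Pronobis et al. [1] asked how to hash when the purpose is still unknown. They showed that sign bits and one norm per feature group approximately support weighted sums of the L2, cosine and inner product dissimilarities. They left other measures, such as the distance from a hyperplane, to future work.

Adding dissimilarities one at a time cannot settle their question. The next purpose might admit an ingenious nonlinear code that is far shorter than anything obtainable from the stored one. What is needed is a comparison of one fixed code with *all* codes for *all* purposes.

We give such a comparison under one structural assumption: the competing code must also serve the rotated copies of its purpose. Our fixed code keeps the group norms and the Gaussian projections from which the standard hash values are computed. With $M$ projections per group, it matches the mean squared error of any such $T$-bit code, at every sample, up to an additive $O((T+\log G)/M)$ for answers bounded by one (Theorem 1). For constant error probability, this has three consequences:

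1. A near/far test that can be done with $T$ bits can be done with $O(T+\log G)$ projections per group, at exactly the same thresholds.
2. The same holds against data-dependent codes that spend $T$ bits per sample and work for every sample pool.
3. At resolution $\varepsilon$, not knowing the purpose costs a factor $\Theta(G\log(1/\varepsilon))$ in bits, provided $T$ is at least a large constant and $\log G$, and at most the dimension of each group (Theorem 2).

Read in reverse, the first statement turns every lower bound on the number of projections for a rotation-invariant decision problem, with the norms given, into a lower bound on bits.

## II. Background

This section recalls earlier work and the standard facts we use.

For a Gaussian vector $a$, L2-LSH [3] rounds $a^\top x$ to a randomly shifted grid, and sign-LSH [4] keeps its sign. Optimal or nearly optimal lengths are known for particular problems. Examples are inner products [5] and the vector-in-subspace problem [6], whose interactive version is treated in [7], [8]. Linear sketches for weights revealed at query time are studied in [9].

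The closest general results replace arbitrary algorithms by linear sketches. Li, Nguyen and Woodruff [10] do so for turnstile streaming algorithms, and Hosseini, Lovett and Yaroslavtsev [11] for protocols with many players. Both hypotheses are much stronger than having a single encoder. For a single encoder, an analogue over $\mathbb F_2$ was conjectured in [12]. For norms, Andoni, Krauthgamer and Razenshteyn [13] obtain a linear sketch without assuming rotation invariance, but the approximation ratio grows by a factor proportional to the sketch size.

Below, $C$ denotes absolute constants, and $\|\cdot\|$ is the Euclidean or Frobenius norm. A Gaussian matrix has independent $\mathcal N(0,1)$ entries.

**Proposition 1** [14], [15]. *Let $A$ be an $m\times L$ Gaussian matrix and $x$ a unit vector.*

*(a) $\mathbb P(\|Ax\|>2\sqrt m)\le e^{-m/2}$, and $\mathbb P(\|Ax\|\le\tau\sqrt m)\le(\sqrt e\,\tau)^m$ for $\tau>0$.*

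*(b) If $m<L$, the projection of $x$ on the row space has squared length below $m/(16L)$ with probability at most $2^{-m}$.*

*(c) If $L\ge16m$, the least singular value of $A$ is below $\sqrt L/2$ with probability at most $e^{-m/2}$.*

**Proposition 2** (minimax) [16]. *Consider a family of convex lower semicontinuous real functions on a compact convex set. If every finite convex combination has a nonpositive minimum, then all the functions are nonpositive at a common point.*

**Proposition 3** (channel simulation) [17]. *Suppose $I(Y;Z)\le T$ bits. Using shared randomness and at most $T+\log_2(T+1)+5$ bits in expectation, a sender who knows $Y$ can let a receiver generate $Z$ with the correct joint law.*

## III. Proposed Code and Theory

We first define purposes and codes, and then state the comparison theorem and its cost in bits.

### A. Problem Setting

As in [1], a sample $x=(x_1;\dots;x_G)$ consists of groups $x_g\in\mathbb R^{L_g}$. A *rotation* is a block-diagonal matrix $U=\mathrm{diag}(U_1,\dots,U_G)$ with orthogonal blocks. A random rotation has independent Haar blocks.

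**Definition 1** (purpose). A purpose is a map $f$ from an arbitrary set $X$ of samples to the unit ball of some $\mathbb R^K$. Its rotated copies are the maps $y\mapsto f(U^\top y)$.

The main example comes from $c$-approximate near neighbor search. Fix a dissimilarity $\mathcal L$ and a query $q$. Put $f=0$ where $\mathcal L(q,x)\le S_0$, and $f=1$ where $\mathcal L(q,x)\ge cS_0$.

**Definition 2** (code). For $T\ge1$, a $T$-bit code consists of a shared random seed $\omega$, an encoder $h_\omega$ with $2^T$ values, and a decoder $D_\omega$, all jointly measurable. The decoder is told which rotated copy is wanted. The *risk* at $x\in X$ is
$$\mathcal R(x)=\mathbb E_{\omega,U}\big\|D_\omega\big(U,h_\omega(Ux)\big)-f(x)\big\|^2 .$$

The encoder may be tailored to $f$, but it does not know $U$. A code that has mean squared error at most $\delta$ throughout a rotation-closed family of purposes has $\mathcal R\le\delta$ for each member.

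The multiple purpose dissimilarities of [1] form such a family. So do the distances from hyperplanes or subspaces, the Mahalanobis distances with a given spectrum, and any norm taken in an orthonormal basis chosen at query time. The L1 distance in a fixed basis does not, in general. Some assumption of this kind is unavoidable, because a single yes/no purpose always has a one-bit code, namely its answer.

### B. Universality of the Projection Code

Let $A_1,\dots,A_G$ be independent Gaussian matrices with $M$ rows, known to the decoder. The *projection code* is
$$H(x)=\big(\|x_g\|,\ A_gx_g\big)_{g=1}^G .$$

**Theorem 1.** *For every purpose $f$, every $T$-bit code as in Definition 2, and every $M\ge1$, there is a decoder $\widehat D$ such that*
$$\mathbb E_A\big\|\widehat D(A,H(x))-f(x)\big\|^2\le\mathcal R(x)+C\,\frac{T+\log G}{M}\qquad\text{for all }x\in X .$$

The proof is in Appendix C and rests on the lemmas of Appendices A and B.

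**Corollary 1.** *Let $M\ge C(T+\log G)$.*

*(a) Let $X_0,X_1$ be disjoint sets. Suppose a $T$-bit code decides, for every rotation $U$, whether a sample lies in $UX_0$ or in $UX_1$, with error at most $1/3$. Then $H$ decides between $X_0$ and $X_1$ with error at most $1/10$.*

*(b) Suppose a $T$-bit code estimates every rotated copy of a bounded real function within $\varepsilon$, with probability at least $2/3$. Then $H$ estimates the function within $101\varepsilon$, with probability at least $9/10$.*

*(c) Part (a) also holds against a code that compresses every pool of $N$ samples jointly into $NT$ bits, learned parameters included, and has error at most $1/3$ for each sample.*

The proof is in Appendix D. Note that $M$ depends neither on $\varepsilon$ nor on the distance between $X_0$ and $X_1$, which may be zero. Repetition reduces the error to $\delta$ at the cost of a factor $O(\log(1/\delta))$.

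### C. Idea of the Proof

By the minimax theorem, we may assume that the sample is drawn from a known prior. Some of the projections locate a ball in which the sample remains *spread*, meaning that every much smaller ball has exponentially small probability. This step combines the removal of dense balls, as in data-dependent hashing [18], with a summation over shells, as in [19].

We then contract the sample continuously to a known point while adding noise to the encoder's input. At the end, the message no longer depends on the sample. Along this path, the derivative of the Bayes risk has a main term and a remainder. Spreadness makes the main term nonpositive. The remainder consists mainly of covariances between the sample and the gradient of the encoder's log-likelihood, and further projections make these small. The total squared gradient along the path is bounded by the entropy of the message, which is at most $T$.

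The path is inspired by the interpolation method for spin glasses [20] and its use for generalized linear models [21]. Reducing covariances by extra observations is the pinning idea of [22], [23]. Here these tools are applied non-asymptotically, to an arbitrary prior and an arbitrary encoder.

### D. Memory Requirement

We now count bits. Restrict the samples to $\mathcal B=\{x:\max_g\|x_g\|\le1\}$. Call a pair $X_0,X_1\subset\mathcal B$ *$T$-codable* if it satisfies the hypothesis of Corollary 1(a). A sample $x$ is *$\varepsilon$-inside* $X_b$ if $X_b$ contains every $x'\in\mathcal B$ with $\max_g\|x'_g-x_g\|\le\varepsilon$.

A randomized encoder is *$(T,\varepsilon)$-universal* if every $T$-codable pair has a decoder that returns $b$, with probability at least $2/3$, on each sample that is $\varepsilon$-inside $X_b$.

**Theorem 2.** *Let $0<\varepsilon\le1/100$.*

*(a) There is a $(T,\varepsilon)$-universal encoder with $O(G(T+\log G)\log(1/\varepsilon))$ bits.*

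*(b) If $T\ge C$ and $L_g\ge T$ for all $g$, then every $(T,\varepsilon)$-universal encoder needs $\Omega(GT\log(1/\varepsilon))$ bits.*

The proof is in Appendix E. Part (a) spends $O(\log(1/\varepsilon))$ bits per projection, so part (b) also shows that the linear dependence on $T$ in Corollary 1 is optimal.

Signs cannot replace the projections. Two unit vectors at angle $10\varepsilon$ share all of $M$ sign bits with probability $(1-10\varepsilon/\pi)^M$. Their $\varepsilon$-neighborhoods form an $O(1)$-codable pair, by the parity code of Appendix E. The sign-and-norm code of [1] therefore needs $\Omega(1/\varepsilon)$ bits in a case where $O(\log(1/\varepsilon))$ universal bits suffice.

## IV. Conclusion

For rotation-invariant purposes and constant error probability, the stored code can be chosen before the purpose. Group norms and $O(T+\log G)$ projections per group match every $T$-bit design. The theorem does not provide fast decoding or a sublinear-time index. It also does not cover protocols in which the query side sends messages to the encoder. Whether the linear bound extends to such protocols is a natural next question.

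## Appendix A. Lemma: Localization

Fix an integer $n\ge1$ and put $\eta=e^{-6}/512$. A random vector $\xi$ is *spread* if $\|\xi\|\le1$ and every ball of radius $\eta$ has probability at most $e^{-6n}$. We write $B(y,\rho)$ for a closed ball.

**Lemma 1.** *Let $z$ have law $\mu$ on a unit sphere $\Sigma$, with $\sup_y\mu(B(y,\rho))=o(\rho^n)$ as $\rho\to0$. Let $A$ be an independent Gaussian matrix with $2n$ rows. Then there exist*

- *finitely many centers $o_i\in\Sigma$ and radii $r_i\in(0,2]$,*
- *an index $I$ computed from $(A,Az)$, and*
- *an event $\mathcal G$ determined by $(A,z)$, with $\mathbb P(\mathcal G)\ge1-7\cdot2^{-n}$,*

*such that $(z-o_i)/r_i$ is spread conditionally on $\mathcal G\cap\{I=i\}$.*

*Proof.* Start with $R_1=\Sigma$. While $\mu(R_i)>2^{-n}$, choose $o_i\in\Sigma$ and $\rho_i\in(0,2]$ for which $\mu(R_i\cap B(o_i,\rho_i))/\rho_i^n$ is at least half its supremum. Set
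$$m_i=\mu(R_i\cap B(o_i,\rho_i)),\qquad R_{i+1}=R_i\setminus B(o_i,\rho_i).$$
The supremum is finite and at least $4^{-n}$. By the hypothesis on $\mu$, the $\rho_i$ and hence the $m_i$ are bounded below, so the process stops. We have $\sum_im_i\le1$ and
$$\mu(R_i\cap B(y,\rho))\le2m_i(\rho/\rho_i)^n\qquad(y\in\Sigma,\ \rho>0).\tag{1}$$

Say that $i$ *passes* if $\|A(z-o_i)\|\le2\sqrt{2n}\,\rho_i$. Let $I$ be the first index that passes, or $1$ if none does. Except with probability $2\cdot2^{-n}$, the point $z$ is removed at some step and that step passes. In this case $z\in R_I$.

Next, split the region $\|z-o_i\|>64\rho_i$ into dyadic shells. By (1) and Proposition 1(a),
$$\mathbb P\big(z\in R_i,\ \|z-o_i\|>64\rho_i,\ i\text{ passes}\big)\le\sum_{l\ge0}2m_i(128\cdot2^l)^n\Big(\frac{2\sqrt e}{64\cdot2^l}\Big)^{2n}\le4m_i2^{-n}.$$
Put $r_i=\min(2,64\rho_i)$. The event $\mathcal G_0=\{z\in R_I\cap B(o_I,r_I)\}$ then has probability at least $1-6\cdot2^{-n}$.

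Obtain $\mathcal G$ from $\mathcal G_0$ by discarding the indices with $\mathbb P(\mathcal G_0,I=i)<2^{-n}m_i$. This loses probability at most $2^{-n}$. Now let $i$ be a retained index. A ball of radius $\eta r_i$ that meets $\Sigma$ lies in a ball of radius $128\eta\rho_i$ centered in $\Sigma$. By (1), its conditional probability is at most $2\cdot2^n(128\eta)^n\le e^{-6n}$. ∎

## Appendix B. Lemma: Removing One Group from the Code

Let $S_g$ be the unit sphere of $\mathbb R^{L_g}$. A *kernel* $\kappa$ is a family of $2^T$ measurable functions $\kappa_j\ge4^{-n}$ on $S_1\times\dots\times S_G$ that sum to one. Its entropy, with respect to the uniform measure, is
$$\mathcal H(\kappa)=-\int\sum_j\kappa_j\ln\kappa_j\in[0,T].$$
Let $\kappa^t$ be the kernel obtained by applying the spherical heat semigroup $e^{t\Delta}$ in the first argument.

Consider a random pair $(F,x)$ with $\|F\|\le1$ and $x\in\prod_gS_g$. Let $U$ be an independent random rotation, and draw a message $Z$ from $\kappa(Ux)$. Write $\operatorname{mmse}(F\mid Y)=\mathbb E\|F-\mathbb E[F\mid Y]\|^2$.

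**Lemma 2.** *Let $L=L_1>4n$, and suppose that*
$$x_1=\sin\phi_0\,p+\cos\phi_0\,z,\qquad z=o+r\xi .$$
*Here $p,o$ are fixed orthonormal vectors, $z$ is a unit vector orthogonal to $p$, and $\xi$ is spread. The constants satisfy $0<r\le2$, $0<\phi_0<\pi/2$ and $\sin^2\phi_0\ge n/(16L)$. Let $Y=(a_i,y_i)_{i\le n}$, where $y_i=a_i^\top\xi+\zeta_i$ with fresh standard Gaussian $a_i$ and $\zeta_i$.*

*Then there is $t\ge0$ such that a message $Z'$ drawn from $\kappa^t(U_1p,U_2x_2,\dots,U_Gx_G)$ satisfies*
$$\operatorname{mmse}(F\mid Y,U,Z')\le\operatorname{mmse}(F\mid U,Z)+\frac{C_0}{n}\big(\mathcal H(\kappa^t)-\mathcal H(\kappa)\big),$$
*where $C_0$ is an absolute constant.*

*Proof.*

**Step 1: the path.** Put $\gamma=\eta^2/144$. For $\phi\in[\phi_0,\pi/2]$, define
$$x_\phi=\sin\phi\,p+\cos\phi\,z,\qquad t(\phi)=\frac{\gamma r^2(\sin^2\phi-\sin^2\phi_0)}{2(L-2)} .$$
At parameter $\phi$, draw $Z$ from $\kappa^{t(\phi)}(U_1x_\phi,U_2x_2,\dots)$. Let $\mathcal F_k$ be generated by $U$, $Z$ and the first $k$ pairs $(a_i,y_i)$, and put $E_k(\phi)=\operatorname{mmse}(F\mid\mathcal F_k)$. With $t=t(\pi/2)$ in the definition of $Z'$,
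$$E_k(\phi_0)\le\operatorname{mmse}(F\mid U,Z),\qquad E_k(\pi/2)\ge\operatorname{mmse}(F\mid Y,U,Z'),\tag{2}$$
where the first inequality refers to the original message.

For $\phi>\phi_0$, the kernel is bounded below and smooth in its first argument, uniformly in the other arguments. This justifies the differentiations below. As $\phi\downarrow\phi_0$, the message probabilities converge in $L^1$, because rotations and the heat semigroup act continuously on $L^1$. Hence $E_k$ is continuous at $\phi_0$.

With $\nabla$ the spherical gradient in the first argument, define
$$u=U_1^\top\nabla\ln\kappa^t_Z(U_1x_\phi,U_2x_2,\dots)\in x_\phi^\perp .$$
The arguments of the kernel are uniform and independent of $(F,x,Y)$. Thus $\|u\|$ is independent of $(F,x,Y)$. Given these variables and $\|u\|$, the direction of $u$ is uniform in $x_\phi^\perp$. Integration by parts on the sphere gives
$$J:=\mathbb E\|u\|^2=\frac{d}{dt}\mathcal H(\kappa^t).\tag{3}$$

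**Step 2: the derivative.** A bar denotes conditional expectation given $\mathcal F_k$. Fix a coordinate $l$ and put $s=F_l-\bar F_l$, so that $E_k$ is the sum of $\mathbb Es^2$ over $l$. For a function $\psi$ of $z$, and for square matrices $P,Q$, write
$$W[\psi]=\mathbb E[s\,u\psi^\top\mid\mathcal F_k],\qquad\{P,Q\}=\langle P,Q\rangle-\operatorname{tr}(PQ).$$
From now on $P=W[x_\phi]$. For a skew matrix $\Omega$, let $\partial_\Omega$ be the derivative along $U_1e^{\tau\Omega}$. Bayes' formula gives
$$\partial_\Omega\ln\kappa_Z^t=u^\top\Omega x_\phi,\qquad\partial_\Omega s=-\langle P,\Omega\rangle .$$
Expectations are sums, over messages, of Haar integrals weighted by $\kappa^t_Z$, so we may integrate by parts in $U_1$. When differentiating $\mathbb Es^2$ in $\phi$, we may hold $\bar F_l$ fixed, since $\bar s=0$. Two contributions remain.

The first comes from the heat flow. Let $\Omega_{ij}=e_ie_j^\top-e_je_i^\top$ for an orthonormal basis of $\mathbb R^L$. Then $\Delta\kappa=\sum_{i<j}\partial_{\Omega_{ij}}^2\kappa$, so this contribution is
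$$-t'\sum_{i<j}\mathbb E\big[\partial_{\Omega_{ij}}(s^2)\,u^\top\Omega_{ij}x_\phi\big]=2t'\,\mathbb E\sum_{i<j}\langle P,\Omega_{ij}\rangle^2=2t'\,\mathbb E\{P,P\}.$$

The second is $\mathbb E[s^2u^\top\dot x_\phi]$. For any fixed skew $\Omega$,
$$\mathbb E[s^2u^\top\Omega x_\phi]=2\,\mathbb E[s\langle P,\Omega\rangle]=0 .$$
Put $\beta=\|\xi\|^2/2$. Since $z$ is a unit vector, $o^\top\xi=-r\beta$. Taking $\Omega=po^\top-op^\top$, we may replace $\dot x_\phi$ by
$$v=\dot x_\phi-\Omega x_\phi=r^2\beta\cos\phi\,p-r\sin\phi\,\xi\ \in x_\phi^\perp .$$

Now condition on $(F,x,Y)$, and form the $\Omega_{ij}$ from an orthonormal basis of $x_\phi^\perp$. These rotations leave $\kappa^t_Z$ unchanged and satisfy $\partial_{\Omega_{ij}}u=-\Omega_{ij}u$. Therefore $\sum_{i<j}\partial^2_{\Omega_{ij}}u=-(L-2)u$. With $Q=W[v]$, integration by parts gives
$$\begin{aligned}(L-2)\,\mathbb E[s^2u^\top v]&=\sum_{i<j}\mathbb E\big[\partial_{\Omega_{ij}}(s^2)\,\partial_{\Omega_{ij}}(u^\top v)\big]\\&=2\,\mathbb E\big[s\langle P,vu^\top-uv^\top\rangle\big]=-2\,\mathbb E\{P,Q\}.\end{aligned}$$
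Adding the two contributions,
$$\frac{d}{d\phi}\mathbb Es^2=\frac{2t'}{\gamma}\,\mathbb E\Big[\gamma\{P,P\}-\frac{\{P,Q\}}{r^2\sin\phi\cos\phi}\Big].\tag{4}$$

**Step 3: the main term.** Put $w=W[1]$, $w'=W[\beta]$, $W=W[\xi]$ and $o_\phi=\sin\phi\,p+\cos\phi\,o$. Then
$$P=wo_\phi^\top+r\cos\phi\,W,\qquad Q=r^2\cos\phi\,w'p^\top-r\sin\phi\,W .$$
Using $Wp=0$ and $Wo=-rw'$, we expand
$$\frac{\{P,Q\}}{r^2\sin\phi\cos\phi}=2w^\top w'-\|W\|^2+\operatorname{tr}(W^2)-\frac{o_\phi^\top Qw+r^3\cos^2\phi\;p^\top Ww'}{r^2\sin\phi\cos\phi}.\tag{5}$$
Define the remainder
$$\mathcal D=\|W-w\bar\xi^\top\|+\|w'-\bar\beta w\|+\frac{\mathbb E\big[\,|s|\,(|u^\top\xi|+|u^\top p|)\mid\mathcal F_k\big]}{\sin\phi}.$$
We have $u^\top o_\phi=-r\cos\phi\,u^\top\xi$, $\|v\|\le2r$ and $r\le2$. The last fraction in (5) is therefore at most $2\mathcal D(\|w\|+\|w'\|)$ in absolute value.

Let $V=2\bar\beta-\|\bar\xi\|^2$ be the conditional variance of $\xi$. Replace $W$ by $w\bar\xi^\top$ and $w'$ by $\bar\beta w$, and use $\operatorname{tr}((w\bar\xi^\top)^2)\ge0$. This shows that (5) is at least
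$$V\|w\|^2-9\mathcal D\|w\|-4\mathcal D^2 .$$
Also $\{P,P\}\le2\|P\|^2\le2(3\|w\|+2\mathcal D)^2\le36\|w\|^2+16\mathcal D^2$. The bracket in (4) is thus at most
$$(\eta^2/4-V)\|w\|^2+9\mathcal D\|w\|+5\mathcal D^2.\tag{6}$$

Next we bound $V$ from below. Let $\mu$ be the law of $\xi$. For $k<n$, let $\mathcal E_k$ be the event
$$\sum_{i\le k}\int(y_i-a_i^\top\xi')^2\,\mu(d\xi')>6n .$$
Given $\xi$, the summands are independent, with mean at most $5$ and second moment at most $75$. Chebyshev's inequality gives $\mathbb P(\mathcal E_k)\le75/n$.

Outside $\mathcal E_k$, Jensen's inequality shows that the posterior of $\xi$ given the first $k$ pairs is at most $e^{3n}\mu$. Observing $(U,Z)$ multiplies this bound by at most $4^n$. Every ball of radius $\eta$ then has posterior probability at most $(4/e^3)^n\le1/2$, so $V\ge\eta^2/2$. Completing the square in (6), we obtain
$$\frac{d}{d\phi}\mathbb Es^2\le Ct'\,\mathbb E\big[\mathcal D^2+\|w\|^2\mathbf 1_{\mathcal E_k}\big].\tag{7}$$

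**Step 4: the remainder.** We sum (7) over $l$ and average over $0\le k<n$. Since $\|F\|\le1$, we have $\sum_l\overline{s^2}\le1$. The Cauchy–Schwarz inequality and Step 1 give
$$\sum_l\mathbb E\big[\|w\|^2\mathbf 1_{\mathcal E_k}\big]\le\mathbb E\big[\|u\|^2\mathbf 1_{\mathcal E_k}\big]\le75J/n .$$
In the same way, the uniform direction of $u$ shows that the square of the third summand of $\mathcal D$ contributes at most
$$\frac{4J}{(L-1)\sin^2\phi_0}\le\frac{128J}{n}.$$

For the first two summands, put $\Phi=(\xi;\beta)$. They are the norms of the two blocks of
$$\operatorname{Cov}(F_lu,\Phi\mid\mathcal F_k)-\bar F_l\operatorname{Cov}(u,\Phi\mid\mathcal F_k).$$
Consider $\widehat\Phi=\big(y_{k+1}a_{k+1};\,(y_{k+1}^2-1)/2\big)$. Conditionally on $F$, $x$ and $\mathcal F_k$, it has mean $\Phi$, and its second moment along any unit vector is at most $C$.

Let $\Theta$ be either $u$ or $F\otimes u$, and put $\Theta_k=\mathbb E[\Theta\mid\mathcal F_k]$. Then
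$$\operatorname{Cov}(\Theta,\Phi\mid\mathcal F_k)=\mathbb E\big[(\Theta_{k+1}-\Theta_k)\widehat\Phi^\top\mid\mathcal F_k\big].$$
Apply the Cauchy–Schwarz inequality to each row. Since martingale increments are orthogonal,
$$\sum_{k<n}\mathbb E\|\operatorname{Cov}(\Theta,\Phi\mid\mathcal F_k)\|^2\le C\sum_{k<n}\mathbb E\|\Theta_{k+1}-\Theta_k\|^2\le C\,\mathbb E\|\Theta\|^2\le CJ .$$

Combining these bounds with (3) gives
$$\frac1n\sum_{k<n}E_k'(\phi)\le\frac{C_0}{n}\,t'J=\frac{C_0}{n}\,\frac{d}{d\phi}\mathcal H(\kappa^{t(\phi)}).$$
Integrating over $\phi$ and using (2) proves the lemma. ∎

## Appendix C. Proof of Theorem 1

We first compare Bayes risks. Let $\Pi(x)=(A_g,A_gx_g)_{g\le G}$, with $4n$ rows per group.

**Lemma 3.** *Let $F,x,\kappa,U,Z$ be as at the start of Appendix B. Suppose that each $x_g$ has a uniformly bounded conditional density on $S_g$, given $x_1,\dots,x_{g-1}$. Then*
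$$\operatorname{mmse}(F\mid\Pi(x))\le\operatorname{mmse}(F\mid U,Z)+\frac{C_0}{n}\big(T-\mathcal H(\kappa)\big)+32G\,2^{-n}.$$

*Proof.* We use induction on $G$. For $G=0$, the message is independent of $F$. The density hypothesis for groups $2,\dots,G$ survives conditioning on any function of $x_1$ and independent randomness.

Suppose first that $L_1\le4n$, so that the projections determine $x_1$. Condition on $(x_1,U_1)$, and apply the induction hypothesis to the kernel $\kappa(U_1x_1,\cdot)$. Its entropy averages to $\mathcal H(\kappa)$, and conditioning does not increase the average mmse. This gives the claim.

Now let $L_1>4n$. The first $n$ rows and their values determine the projection of $x_1$ on their span. Write this projection as $\sin\phi_0\,p$ with $\|p\|=1$, and put $x_1=\sin\phi_0\,p+\cos\phi_0\,z$. Except with probability $2^{-n}$, we have $\sin^2\phi_0\ge n/(16L_1)$. Condition on these data.

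The vector $z$ then has a bounded density on a sphere of dimension $L_1-n-1>n$. Its projections can be computed from those of $x_1$. Apply Lemma 1 using the next $2n$ rows, and condition further on $\mathcal G\cap\{I=i\}$. Lemma 2 applies to this conditional law, and the last $n$ rows allow us to generate its observation $Y$.

Given $(Y,U_1)$, apply the induction hypothesis to $\kappa^t(U_1p,\cdot)$, whose entropy averages to $\mathcal H(\kappa^t)$. Add the inequality of Lemma 2. The two occurrences of $\mathcal H(\kappa^t)$ cancel. Under the conditional law, we obtain an estimator from the projections with mean squared error at most
$$\operatorname{mmse}(F\mid U,Z)+\frac{C_0}{n}\big(T-\mathcal H(\kappa)\big)+32(G-1)2^{-n}.$$

Use this estimator whenever $I=i$, whether or not $\mathcal G$ holds. The exceptional events have total probability at most $8\cdot2^{-n}$, and the loss is at most $4$. Averaging over the conditioning completes the induction. ∎

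*Proof of Theorem 1.* Put $n=\lfloor M/4\rfloor$. We may assume $n\ge T+2\log_2G$, since otherwise the decoder $0$ suffices. Then $G2^{-n}\le2/n$. We may also assume that $D_\omega$ takes values in the unit ball.

The new decoder sees the group norms, so we treat each vector of norms separately. After deleting zero groups and rescaling, $X\subset\prod_gS_g$.

Obtain $x'$ from $x$ by moving each group independently to a uniform point of a small cap around it. The probability that $h_\omega(Ux')\ne h_\omega(Ux)$ does not depend on $x$. It tends to zero with the radius of the caps, by continuity of rotations on $L^1$. Choose the radius so that this probability is at most $1/n$.

Take any finitely supported prior on $X$. For each $\omega$, apply Lemma 3 to the pair $(f(x),x')$ and the kernel
$$\kappa_j=(1-2^{-n})\mathbf 1[h_\omega=j]+2^{-n-T}.$$
Averaging over $\omega$ gives
$$\operatorname{mmse}\big(f(x)\mid\Pi(x')\big)\le\mathbb E\,\mathcal R(x)+CT/n.\tag{8}$$

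For each $x$, the law of $\Pi(x')$ has a bounded density with respect to its law $\lambda$ under uniform $x'$. The decoders with values in the unit ball form a weakly compact convex subset of $L^2(\lambda;\mathbb R^K)$. The risk at each $x$ is convex and norm-continuous on this set, hence weakly lower semicontinuous. By (8) and Proposition 2, a single decoder of $\Pi(x')$ has risk at most $\mathcal R(x)+CT/n$ at every $x\in X$.

Finally, given $A_g$, the law of $A_gx_g'$ depends on $x_g$ only through $A_gx_g$. Indeed, two unit vectors with the same image are related by an orthogonal map that fixes the row space pointwise. We can therefore average the decoder over this law using only $A$ and $H(x)$. By Jensen's inequality, the risk does not increase. ∎

## Appendix D. Proof of Corollary 1

(a) A majority over constantly many runs reduces the error to $1/100$. Let $f=b$ on $X_b$. Theorem 1 gives mean squared error at most $1/50$, so rounding errs with probability at most $4/50$.

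(b) Reduce the failure probability to $1/100$ by taking a median. Clip the estimates to a bounded interval containing the range of the function. Let $\Psi(y)$ be the unit vector with entries $1/10$ at the $100$ consecutive coordinates starting from $\lfloor y/\varepsilon\rfloor$.

Composing the function and its estimate with $\Psi$ gives a purpose with risk at most $0.04$. Theorem 1 gives a decoder with risk at most $0.05$. Output a value whose image under $\Psi$ is nearest to the decoded vector. An error above $101\varepsilon$ forces a squared loss of at least $1/2$, which has probability at most $0.1$.

(c) Reduce the error to $1/200$ using $O(NT)$ bits, and fix the group norms. Place $Ux$ at a uniformly random position in a pool of independent uniform samples with those norms. By independence and the chain rule, the mutual information between $Ux$ and the triple (position, seed, joint code) is $O(T)$. Proposition 3 and Markov's inequality give an $O(T)$-bit code whose error, averaged over $U$, is at most $1/100$. Conclude as in (a). ∎

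## Appendix E. Proof of Theorem 2

(a) Take $M=\lceil C(T+\log G)\rceil$. We choose $x'\in\mathcal B$ within $\varepsilon$ of $x$ in each group, independently of $A$. We then let the decoder sample $H(x')$, up to a small error in total variation. If $L_g\le16M$, we simply send a point $x'_g$ of an $\varepsilon$-net of the ball, using $O(M\log(1/\varepsilon))$ bits.

Otherwise, round $\|x_g\|$ down to a multiple $r_g$ of $\varepsilon/2$ and send it. Let $\hat x_g$ be the direction of $x_g$, chosen arbitrarily if $x_g=0$. Put
$$x'_g=r_gz,\qquad z=\cos(\varepsilon/2)\,\hat x_g+\sin(\varepsilon/2)\,\theta,$$
where $\theta$ is a uniform unit vector in $\hat x_g^\perp$.

An $M$-dimensional marginal of $\theta$ within that subspace has density at most $((L_g-1)/2\pi)^{M/2}$. By Proposition 1(c), the conditional density of $A_gz$ given $A_g$ is at most $(4/\varepsilon)^M$, except with probability $e^{-M/2}$. With the same exception probability, $A_gz$ lies in the ball of radius $2\sqrt M$, whose volume is at most $9^M$.

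Perform rejection sampling from a shared list of $\lceil M(36/\varepsilon)^M\rceil$ uniform points of this ball, and send the first accepted index. This takes $O(M\log(1/\varepsilon))$ bits and reproduces the law of $(A_g,A_gz)$ within $Ce^{-M/2}$. These errors sum to at most $1/10$ over all groups, so Corollary 1(a) completes the proof.

(b) We use indexing across scales, as in [24]. For a small constant $c_0$, let $k=\lfloor c_0T\rfloor$. In each group choose unit vectors $v_i$, for $i\in\{0,1\}^k$, at pairwise distances at least one.

Fix a group $g$, a scale $j\ge1$, a vector $q$ and a bit position $l$. Let $X_b$ consist of the samples in $\mathcal B$ such that
$$\|x_g-q-10^{-j}v_i\|\le10^{-j}/4\quad\text{for some }i\text{ whose }l\text{-th bit is }b .$$

This pair is $T$-codable. Store $T$ independent parities $\lfloor10^ja^\top x_g+\tau\rfloor\bmod2$, with $a$ Gaussian and $\tau$ uniform on $[0,2]$. By the Fourier series of the triangle wave, two points at distance $10^{-j}d$ receive different parities with probability
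$$\frac12-\frac4{\pi^2}\sum_{m\ge1\text{ odd}}\frac{e^{-\pi^2m^2d^2/2}}{m^2}.$$
This is strictly increasing in $d$. The parities therefore distinguish $d\le1/4$ from $d\ge3/4$ with error $e^{-\Omega(T)}$. For small $c_0$, a union bound over the $2^k$ centers identifies $i$, in every rotated copy of the pair.

Now put $J=\lfloor\log_{10}(1/(8\varepsilon))\rfloor$. Draw independent uniform strings $i(g,j)$, and set
$$x_g=\sum_{j=1}^J10^{-j}v_{i(g,j)} .$$
Take $q$ to be the sum of the terms before $j$. Since $1/9+1/8<1/4$, the sample is $\varepsilon$-inside the set $X_b$ for which $b$ is the $l$-th bit of $i(g,j)$.

A universal code thus predicts every bit of $i(g,j)$ with error at most $1/3$, given the earlier strings of that group. By Fano's inequality and the chain rule, its length is at least $(1-h_2(1/3))\,GJk$, where $h_2$ is the binary entropy. This is $\Omega(GT\log(1/\varepsilon))$. ∎

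## References

[1] W. Pronobis, D. Panknin, J. Kirschnick, V. Srinivasan, W. Samek, V. Markl, M. Kaul, K.-R. Müller and S. Nakajima, "Sharing hash codes for multiple purposes," arXiv:1609.03219.

[2] P. Indyk and R. Motwani, "Approximate nearest neighbors: Towards removing the curse of dimensionality," *STOC*, 1998.

[3] M. Datar, N. Immorlica, P. Indyk and V. Mirrokni, "Locality-sensitive hashing scheme based on p-stable distributions," *SoCG*, 2004.

[4] M. Charikar, "Similarity estimation techniques from rounding algorithms," *STOC*, 2002.

[5] N. Alon and B. Klartag, "Optimal compression of approximate inner products and dimension reduction," arXiv:1610.00239.

[6] D. Gosset and J. Smolin, "A compressed classical description of quantum states," arXiv:1801.05721.

[7] B. Klartag and O. Regev, "Quantum one-way communication is exponentially stronger than classical communication," arXiv:1009.3640.

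[8] C. Wang, "Tight bounds on the randomized communication complexity of vector-in-subspace," arXiv:2610.30052.

[9] S. Moretti, P. Pellizzoni and F. Silvestri, "Dimensionality reduction on complex vector spaces for Euclidean distance with dynamic weights," *ICML*, 2025.

[10] Y. Li, H. L. Nguyen and D. P. Woodruff, "Turnstile streaming algorithms might as well be linear sketches," *STOC*, 2014.

[11] K. Hosseini, S. Lovett and G. Yaroslavtsev, "Optimality of linear sketching under modular updates," arXiv:1809.09063.

[12] S. Kannan, E. Mossel and G. Yaroslavtsev, "Linear sketching over $\mathbb F_2$," arXiv:1611.01879.

[13] A. Andoni, R. Krauthgamer and I. Razenshteyn, "Sketching and embedding are equivalent for norms," arXiv:1411.2577.

[14] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Structures & Algorithms*, 2003.

[15] K. Davidson and S. Szarek, "Local operator theory, random matrices and Banach spaces," *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

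[16] K. Fan, "Minimax theorems," *Proc. Natl. Acad. Sci. USA*, 1953.

[17] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.

[18] A. Andoni and I. Razenshteyn, "Optimal data-dependent hashing for approximate near neighbors," arXiv:1501.01062.

[19] P. Indyk and A. Naor, "Nearest-neighbor-preserving embeddings," *ACM Trans. Algorithms*, 2007.

[20] F. Guerra and F. L. Toninelli, "The thermodynamic limit in mean field spin glass models," *Comm. Math. Phys.*, 2002.

[21] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci. USA*, 2019.

[22] A. Montanari, "Estimating random variables from random sparse observations," *European Trans. Telecommunications*, 2008.

[23] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *SODA*, 2012.

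[24] T. S. Jayram and D. P. Woodruff, "Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with subconstant error," *ACM Trans. Algorithms*, 2013.
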